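# Identifiable statistics are saddle points of convex-concave risks with polynomially many variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many targets in machine learning are roots of an expected vector field. A scalar target of this kind is, under mild conditions, also the minimizer of a convex risk. This fails from dimension two on, and the number of auxiliary variables needed to repair it is not bounded by any function of the dimension. We show that an adversary removes the obstruction. Suppose that a smooth estimating equation identifies a $d$-dimensional statistic over a convex set of distributions, with condition number $\kappa$. We build a single-sample loss, convex-concave for every sample, whose saddle points give the statistic exactly. It has $O(\min\{d\kappa^2,\ d^3\log^2(2d\kappa)\})$ variables, whatever the sample space. The equation need not be linear, monotone or a gradient. At least $d$ variables are necessary in general. If the set of distributions is not convex, the worst-case number of variables becomes $2^{\Theta(d)}$ at constant $\kappa$.

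## 1 Introduction

Estimating equations describe many learning problems that are not posed as the minimization of one risk. Temporal-difference learning, instrumental variables, two-stage estimators and hyperparameter tuning are examples. The target $\Gamma(p)\in\mathbb R^d$ attached to a data distribution $p$ is the solution $\theta$ of

$$V_p(\theta):=\mathbb E_{Y\sim p}[V(\theta,Y)]=0. \tag{1}$$

Such a statistic is called *identifiable*. It is called *elicitable* if it minimizes an expected loss, so that empirical risk minimization computes it. Frongillo, Kash and Becker [1] asked which statistics can be computed by risk minimization, and with how many parameters.

For continuous scalar statistics, identifiability and elicitability essentially coincide [2, 3, 4]. On finite sample spaces the loss can essentially always be taken convex [5]. For vectors, $V$ need not have a potential, and the equivalence breaks down. Jia [6] recently proved that the $m$-th central moment requires $m$ identifiable reports, although two equations identify it together with the mean.

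A common alternative to minimization is a min-max risk,

$$\min_{x}\max_{\lambda}\ \mathbb E_{Y\sim p}[\ell(x,\lambda,Y)]. \tag{2}$$

It can be much smaller. For odd $m$ and $y\in[0,1]$, the convex-concave loss $(x-y)^{m+1}/(m+1)+\lambda(x-y)$ has two variables, and its saddle point consists of the mean and the $m$-th central moment. Any equation (1) can also be written as (2) with $\ell=\langle\lambda,V(x,y)\rangle$. But this loss is nonconvex when $V$ is nonlinear, so its stationary points need not be solutions. This leaves the convex-concave form of the question in [1]: *which statistics are computed exactly by a convex-concave risk, and with how many variables?*

**Contributions.** We answer this question for smooth identifiable statistics, up to polynomial and logarithmic factors. Section 2 gives two constructions, which Section 3 analyzes. Over a convex set of distributions, the usual setting of elicitation theory [7], **every well-identified smooth statistic is computed exactly by a convex-concave risk**. The *path loss* is explicit and has at most $22\kappa^2d$ variables, which is **optimal in $d$** at fixed condition number $\kappa$. The *tree loss* has $O(d^3\log^2(2d\kappa))$ variables, so **convexification costs only a polynomial in $d$ and $\log\kappa$**. We then show that **without convexity of the set of distributions, the cost is exponential in $d$**. Section 4 applies the results to fixed-point equations and bilevel learning.

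**Related work.** Elicitation complexity was introduced in [3] and developed in [7]. Lower bounds for convex losses rest on affine subspaces contained in level sets [8, 9], and our Lemma 3.8 is the saddle-point version of that argument. The dimension can also be reduced by giving the loss several independent samples [10]. Our losses see one sample.

Convex-concave reformulations are known for linear equations, as in gradient temporal-difference methods [11], and for particular objectives such as the square-loss AUC [12]. Monotone operators can be represented by convex-concave functions [13]. The min-max formulations used for general nonlinear equations are nonconvex [14, 15]. We know of no earlier exact convex-concave formulation in that case whose size is independent of the sample space. Appendix A compares these results.

Three existing ideas enter our proofs.

- A proximal step lands exactly on a nearby sharp minimum [16]. The path loss combines this fact with numerical continuation [17].
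- Chen, Li and Yannakakis [18] used Brouwer's theorem to find balanced query points for $\ell_\infty$-contractions, and Haslebacher et al. [19] extended this to $\ell_p$ norms. Lemma 3.4 follows their strategy, with convexity of the class of equations in place of the geometry of a norm.
- Linear programs can simulate Boolean circuits [20]. Lemma 3.5 simulates a decision tree on real-valued expectations, with a number of variables proportional to its depth rather than its size.

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. The sample space is $\mathcal Y$, and a *model* $\mathcal P$ is a nonempty set of distributions on $\mathcal Y$. For a function of the sample, a subscript $p$ denotes its expectation under $p$, as in (1).

## 2 Proposed framework

**Definition 2.1.** A *convex-concave loss with $k$ variables* is a function $\ell:\mathcal X\times\Lambda\times\mathcal Y\to\mathbb R$, where $\mathcal X\subset\mathbb R^{k_1}$ and $\Lambda\subset\mathbb R^{k_2}$ are closed convex sets and $k_1+k_2=k$. It is convex in $x$ and concave in $\lambda$ for each $y$, and bounded and measurable in $y$ for each $(x,\lambda)$. It *elicits* $\Gamma$ on $\mathcal P$ if:

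1. $\ell_p$ has a saddle point for every distribution $p$ on $\mathcal Y$;
2. there is a map $\psi$ such that $\psi(x,\lambda)=\Gamma(p)$ for every $p\in\mathcal P$ and every saddle point $(x,\lambda)$ of $\ell_p$.

The first condition makes the empirical problem solvable on every data set. In our constructions, $\psi$ reads off $d$ coordinates of $x$. Our lower bounds allow any $\psi$.

Let $\theta$ range over a compact convex set $\Theta\subset\mathbb B$. Both constructions are built from the *local loss* with anchor $z\in\Theta$,

$$(\theta,v)\in\Theta\times\mathbb B\ \longmapsto\ \langle v,V(\theta,y)\rangle+\tfrac12\|\theta-z\|^2. \tag{3}$$

Taking the expectation and maximizing over $v$ gives

$$f_{p,z}(\theta)=\|V_p(\theta)\|+\tfrac12\|\theta-z\|^2.$$

**Proposition 2.2.** *If the Jacobian of $V(\cdot,y)$ is $1$-Lipschitz on $\Theta$, then (3) is convex in $\theta$. Suppose also that $\theta^*\in\Theta$ satisfies $V_p(\theta^*)=0$ and $\|\theta-\theta^*\|\le\kappa\|V_p(\theta)\|$ on $\Theta$. If $\|z-\theta^*\|<1/\kappa$, then $\theta^*$ is the unique minimizer of $f_{p,z}$.*

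An approximate root is thus turned into an exact one. The difficulty is that a good anchor depends on $p$. It has to be computed inside the same saddle-point problem, without destroying joint convexity and without being biased by the later terms.

### 2.1 First example: the path loss

Fix a reference distribution $p_0\in\mathcal P$ and let $\theta_0=\Gamma(p_0)$. We follow the root along the segment from $p_0$ to $p$, and use each root as the anchor for the next. The minimizing variables are $\theta_1,\dots,\theta_T\in\Theta$, and the maximizing variables are $v_1,\dots,v_T\in\mathbb B$. The **path loss** is

$$\boxed{\ \ell=\sum_{t=1}^T4^{-t}\Big[\Big\langle v_t,\ \tfrac tT V(\theta_t,y)+\big(1-\tfrac tT\big)V_{p_0}(\theta_t)\Big\rangle+2\|\theta_t-\theta_{t-1}\|^2\Big]\ } \tag{4}$$

and its output is $\theta_T$. The geometric weights make the sum jointly convex.

### 2.2 Global localization with the tree loss

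A path needs many steps when the equation is ill-conditioned. The second construction finds the anchor by adaptive search.

A *decision tree of depth $n$* consists of measurable tests $\varphi_w:\mathcal Y\to[-1,1]$, indexed by binary words $w$ of length less than $n$, and anchors $z_w\in\Theta$, indexed by words of length $n$. A distribution $p$ reaches the leaf $b=b(p)\in\{0,1\}^n$ defined recursively by

$$b_t=1\iff\mathbb E_p[\varphi_{b_{<t}}(Y)]>0,\qquad\text{where } b_{<t}=(b_1,\dots,b_{t-1}).$$

For each level $t$, we introduce three minimizing variables $a_t^0,a_t^1,u_t\ge0$ and two maximizing variables $\lambda_t^0,\lambda_t^1\ge0$. For a word $w$ of length $j$, set $D_w(a)=\sum_{s=1}^ja_s^{1-w_s}$. With $x=(\theta,a,u)$, define

$$
\begin{aligned}
H(x)&=\max_{w\in\{0,1\}^n}\big\{\tfrac12\|\theta-z_w\|^2-D_w(a)\big\},\\
J_t^0(x,y)&=\max_{w\in\{0,1\}^{t-1}}\big\{a_t^0\,\varphi_w(y)-D_w(a)\big\},\\
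J_t^1(x,y)&=\max_{w\in\{0,1\}^{t-1}}\big\{a_t^1-u_t\,\varphi_w(y)-D_w(a)\big\}.
\end{aligned}
$$

For $\theta\in\Theta$ and $v\in\mathbb B$, the **tree loss** is

$$\boxed{\ \ell=\langle v,V(\theta,y)\rangle+H(x)+\sum_{t=1}^n\big(\lambda_t^0J_t^0(x,y)+\lambda_t^1J_t^1(x,y)\big).\ } \tag{5}$$

It has $2d+5n$ variables, and its output is $\theta$.

A large value of $a_t^i$ asserts that bit $t$ equals $i$, and removes all words that disagree from the later maxima. The multipliers enforce $\mathbb E_p[J_t^0]\le0$ and $\mathbb E_p[J_t^1]\le0$, which forbid false assertions. The first constraint checks a weak inequality. The second checks a strict one, through the unbounded variable $u_t$. Exactly one assertion is therefore allowed at each level, even when the test has mean zero.

It remains to supply a shallow tree. Let $\kappa$ be the condition number of Assumption 3.2 below, and let $\tau=1/(10\kappa^3)$. Let $N$ be a maximal subset of $\Theta$ with pairwise distances at least $\tau$, listed in a fixed order. We use two notions.

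- A candidate $c\in N$ is *compatible* with $(\theta,r)\in\Theta\times\mathbb R^d$ if some $q\in\mathcal P$ satisfies both $\|V_q(c)\|\le\tau$ and $\|V_q(\theta)-r\|\le\tau$.
- A point $\theta$ is *balanced* for $S\subset N$ if, for every $r$ with $\|r\|>8\kappa\tau$, at most $\frac d{d+1}|S|$ elements of $S$ are compatible with $(\theta,r)$.

Both notions depend on the model, but not on the unknown $p$.

> **Algorithm 1: elimination.** Set $S=N$. While $S\ne\emptyset$:
>
> 1. Let $\theta$ be the first point of $N$ that is balanced for $S$.
> 2. By bisection on each coordinate, find $r$ with $\|r-V_p(\theta)\|\le\tau$.
> 3. If $\|r\|\le8\kappa\tau$, return $\theta$.
> 4. Remove from $S$ the candidates that are not compatible with $(\theta,r)$.
>
> If $S$ becomes empty, return the first point of $N$.

The algorithm accesses $p$ only through signs of expectations, so it is a decision tree.

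## 3 Theoretical analysis

We now bound the number of variables from above and from below. All proofs are in Appendix B.

### 3.1 Background and assumptions

**Assumption 3.1 (smoothness).** The set $\Theta\subset\mathbb B$ is compact and convex. The function $V$ takes values in $\mathbb R^d$, is measurable in $y$, and is differentiable in $\theta$ on a neighborhood of $\Theta$. For every $y$, we have $\|V(\cdot,y)\|\le1$ and $\|\nabla V(\cdot,y)\|\le1$ on $\Theta$, and $\nabla V(\cdot,y)$ is $1$-Lipschitz on $\Theta$.

The unit constants are a normalization, obtained by rescaling $\theta$ and $V$.

**Assumption 3.2 (identification).** There is $\kappa\ge1$ such that every $p\in\mathcal P$ has a root $\Gamma(p)\in\Theta$ of (1) with

$$\|\theta-\Gamma(p)\|\le\kappa\|V_p(\theta)\|\qquad\text{for all }\theta\in\Theta.$$

This is a quantitative form of identifiability. For instance, if $\mathcal Y$ is finite and $\mathcal P$ is compact, it holds by compactness whenever each $V_p$ has a single root in $\Theta$ and an invertible Jacobian there. The function $\|V_p\|$ may have spurious local minima.

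**Assumption 3.3 (convex model).** The set $\mathcal P$ is convex.

This holds in particular when the statistic is defined for all distributions on $\mathcal Y$.

### 3.2 Fundamental lemmas

The first lemma shows that Algorithm 1 can always make progress.

**Lemma 3.4.** *Under Assumptions 3.1 to 3.3, every nonempty $S\subset N$ has a balanced point in $N$.*

Convexity of the model is used twice in the proof. One mixture of distributions defines a map to which Brouwer's theorem applies. A second mixture has two approximate roots, which must then be close to each other.

The second lemma shows that the tree loss follows the tree exactly. It does not involve the model.

**Lemma 3.5.** *Under Assumption 3.1, the loss (5) is convex-concave for every decision tree. For every distribution $p$ on $\mathcal Y$, the function $\ell_p$ has a saddle point. The $\theta$-component of every saddle point minimizes $f_{p,z}$ over $\Theta$, where $z=z_{b(p)}$.*

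### 3.3 Analysis of the path loss

**Theorem 3.6 (linear size in the dimension).** *Under Assumptions 3.1 to 3.3, the path loss with $T=\lfloor10\kappa^2\rfloor+1$ is convex-concave and elicits $\Gamma$ on $\mathcal P$. Its number of variables is*

$$2dT\le22\,\kappa^2d.$$

This loss is differentiable, has compact domains, and can be evaluated with $T$ calls to each of $V$ and $V_{p_0}$. The proof only needs $\mathcal P$ to be star-shaped around $p_0$.

### 3.4 The tree loss: polylogarithmic size in the condition number

Our main result replaces the polynomial dependence on $\kappa$ by a polylogarithmic one.

**Theorem 3.7 (polynomial convexification).** *Under Assumptions 3.1 to 3.3, the tree loss of Algorithm 1 elicits $\Gamma$ on $\mathcal P$ with $2d+5n$ variables, where*

$$n=d\,\big\lceil\log_2(10\sqrt d\,\kappa^3)\big\rceil\,\Big(1+\big\lfloor d(d+1)\ln(30\kappa^3)\big\rfloor\Big)=O\big(d^3\log^2(2d\kappa)\big).$$

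The loss is deterministic, and the conclusion holds for every $p\in\mathcal P$. In particular, if an empirical distribution belongs to $\mathcal P$, every empirical saddle point returns the usual root of the empirical equation. The reformulation then has no statistical cost.

### 3.5 Lower bounds

Both lower bounds come from the following consequence of convexity.

**Lemma 3.8.** *Let $\ell$ be a convex-concave loss with $k$ variables, let $q$ have finite support $\mathcal Y_0$, and let $(x,\lambda)$ be a saddle point of $\ell_q$. There is $g:\mathcal Y_0\to\mathbb R^k$ with $\mathbb E_q[g]=0$ such that $(x,\lambda)$ is a saddle point of $\ell_p$ for every distribution $p$ on $\mathcal Y_0$ with $\mathbb E_p[g]=0$.*

A loss with $k$ variables thus supplies $k$ moment conditions that certify the value of the statistic. This is a converse to the upper bounds.

**Proposition 3.9.** *Let Assumption 3.2 hold. Suppose that $q\in\mathcal P$ has finite support $\mathcal Y_0$, that $\mathcal P$ contains all distributions on $\mathcal Y_0$ near $q$, and that the vectors $V(\Gamma(q),y)$, $y\in\mathcal Y_0$, span $\mathbb R^d$. Then every convex-concave loss that elicits $\Gamma$ has at least $d$ variables.*

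The polynomial upper bounds cannot do without Assumption 3.3.

**Theorem 3.10 (nonconvex models).**

*(i) Under Assumptions 3.1 and 3.2 alone, $\Gamma$ is elicited by a convex-concave loss with $(2\kappa)^{O(d)}$ variables.*

*(ii) There is an absolute constant $\kappa_0$ such that, for every $d$, some $V$ and $\mathcal P$ satisfy Assumptions 3.1 and 3.2 with $\kappa=\kappa_0$ and have the following property. Every convex-concave loss with $k$ variables that elicits $\Gamma$ on $\mathcal P$ satisfies*

$$k+1\ge\frac{M-1}{200\ln M},\qquad M=\lceil e^{d/8}\rceil.$$

## 4 Examples

### 4.1 Fixed points of expected contractions

Let $V(\theta,y)=\theta-\mathcal T(\theta,y)$, where $\mathcal T$ and its first two derivatives in $\theta$ are bounded on a compact convex set $\Theta$, uniformly in $y$. Let $\mathcal P$ consist of the distributions for which $\mathcal T_p$ maps $\Theta$ into itself and is a $\gamma$-contraction in the sup norm. Entropy-regularized Bellman and Shapley equations have this form. The field $V_p$ is in general neither a gradient nor monotone.

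The model is convex, and $\|\theta-\Gamma(p)\|\le\sqrt d\,\|V_p(\theta)\|/(1-\gamma)$. Theorem 3.7 gives an exact convex-concave risk with $O\big(d^3\log^2\frac{Cd}{1-\gamma}\big)$ variables, where $C\ge2$ accounts for the normalization in Assumption 3.1.

### 4.2 Bilevel learning

Let $\beta_p(\eta)$ minimize a training risk $G_p(\cdot,\eta)$, and let $h_p(\eta)=F_p(\beta_p(\eta),\eta)$ be the validation risk of the hyperparameter $\eta$. The gradient $\nabla h_p$ is not linear in $p$. Dagréou, Ablin, Vaiter and Moreau [21] obtain a system that is linear in $p$ by adding an adjoint variable $\nu$. With $\theta=(\beta,\nu,\eta)$, it reads

$$V(\theta,y)=\big(\nabla_\beta G,\ \ \nabla^2_{\beta\beta}G\,\nu+\nabla_\beta F,\ \ \nabla^2_{\eta\beta}G\,\nu+\nabla_\eta F\big).$$

Let $\nu_p(\eta)$ be the zero of the second block of $V_p$ at $\beta=\beta_p(\eta)$. Implicit differentiation gives $V_p(\beta_p(\eta),\nu_p(\eta),\eta)=(0,0,\nabla h_p(\eta))$.

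**Corollary 4.1.** *Let $\mathcal P$ be convex, and let $\Theta=\Theta_\beta\times\Theta_\nu\times\Theta_\eta$ be a product of closed balls, of total dimension $d$. Assume that $F$ and $G$, with their derivatives up to orders three and four respectively, are bounded on bounded sets, uniformly in $y$. Assume that for every $p\in\mathcal P$:*

- *$G_p(\cdot,\eta)$ is $\mu_G$-strongly convex for all $\eta$;*
- *$(\beta_p(\eta),\nu_p(\eta))\in\Theta_\beta\times\Theta_\nu$ for all $\eta\in\Theta_\eta$;*
- *$h_p$ has a critical point $\eta_p\in\Theta_\eta$ with $\|\nabla h_p(\eta)\|\ge\mu_h\|\eta-\eta_p\|$ on $\Theta_\eta$.*

*Then $\eta_p$ is elicited by a convex-concave loss with $O(\min\{d\kappa^2,\ d^3\log^2(2d\kappa)\})$ variables. Here $\kappa$ is polynomial in $1/\mu_G$, $1/\mu_h$, $\max_{\theta\in\Theta}\|\theta\|$ and the derivative bounds on $\Theta$.*

## 5 Conclusion

A smooth statistic that is well identified over a convex model is computed exactly by a convex-concave risk whose size is polynomial in the dimension and in the logarithm of the condition number. The passage from identification to convex elicitation, known for scalars, therefore extends to vectors once the risk has a maximizing player.

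Like other results on elicitation complexity, ours count variables and do not bound running time. The path loss has geometrically decaying weights. The tree loss contains maxima over exponentially many words, and its auxiliary variables are not bounded uniformly in $p$. We leave open the best power of $d$ in Theorem 3.7, and whether any dependence on $\kappa$ is necessary.

## Appendix A. Comparison of exact single-sample formulations

| Statistic | Type of risk | Variables |
|---|---|---|
| Continuous elicitable scalar, finite $\mathcal Y$ [5] | convex minimization | $1$ |
| $m$-th central moment, identifiable reports [6] | minimization | exactly $m$ |
| Linear equation [11] | convex-concave | $2d$ |
| Nonlinear equation, loss $\langle v,V\rangle$ | nonconvex-concave | $2d$ |
| **Nonlinear equation, convex model (Theorem 3.6)** | convex-concave | $\le22\kappa^2d$ |
| **Nonlinear equation, convex model (Theorem 3.7)** | convex-concave | $O(d^3\log^2(2d\kappa))$ |
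| **Nonlinear equation, any model, $\kappa=\kappa_0$ (Theorem 3.10)** | convex-concave | $2^{\Theta(d)}$ in the worst case |

## Appendix B. Proofs

We use two standard facts throughout. A continuous convex-concave function on a product of compact convex sets has a saddle point. The first component of any saddle point of $\ell_p$ minimizes $x\mapsto\sup_\lambda\ell_p(x,\lambda)$.

### B.1 Proof of Proposition 2.2

For $v\in\mathbb B$, the gradient of $\langle v,V(\cdot,y)\rangle$ is $1$-Lipschitz. Adding $\frac12\|\theta-z\|^2$ therefore gives a convex function.

For $\theta\ne\theta^*$, convexity of the square gives

$$f_{p,z}(\theta)-f_{p,z}(\theta^*)\ge\|V_p(\theta)\|+\langle\theta^*-z,\theta-\theta^*\rangle\ge\Big(\frac1\kappa-\|\theta^*-z\|\Big)\|\theta-\theta^*\|>0.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.4

Write $N=\{\theta_j\}_j$ and suppose that no $\theta_j$ is balanced. For each $j$ there is then a vector $r_j$ with $\|r_j\|>8\kappa\tau$ such that the set $S_j\subset S$ of candidates compatible with $(\theta_j,r_j)$ satisfies

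$$|S\setminus S_j|<\frac{|S|}{d+1}. \tag{6}$$

In particular $S_j$ is nonempty, so some $p_j\in\mathcal P$ satisfies $\|V_{p_j}(\theta_j)-r_j\|\le\tau$.

**A fixed point.** By maximality of $N$, every $\theta\in\Theta$ is at distance less than $\tau$ from $N$. The probability weights $\pi_j(\theta)\propto(\tau-\|\theta-\theta_j\|)_+$ are thus well defined and continuous. Let $p(\theta)=\sum_j\pi_j(\theta)p_j$, which lies in $\mathcal P$.

For $p,q\in\mathcal P$, Assumption 3.2 gives

$$\|\Gamma(q)-\Gamma(p)\|\le\kappa\|V_p(\Gamma(q))-V_q(\Gamma(q))\|\le\kappa\sup_\Theta\|V_p-V_q\|. \tag{7}$$

Hence $\theta\mapsto\Gamma(p(\theta))$ is a continuous map from $\Theta$ to itself. By Brouwer's theorem it has a fixed point $\bar\theta$, and so

$$\sum_j\pi_j(\bar\theta)V_{p_j}(\bar\theta)=0.$$

By Carathéodory's theorem, there are a set $I$ of at most $d+1$ indices with $\pi_j(\bar\theta)>0$ and probability weights $(\alpha_j)_{j\in I}$ such that

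$$\sum_{j\in I}\alpha_jV_{p_j}(\bar\theta)=0,\qquad\|\theta_j-\bar\theta\|\le\tau\quad\text{for }j\in I. \tag{8}$$

**A common candidate.** By (6), some $c$ belongs to every $S_j$ with $j\in I$. For each such $j$, choose $q_j\in\mathcal P$ with $\|V_{q_j}(c)\|\le\tau$ and $\|V_{q_j}(\theta_j)-r_j\|\le\tau$.

The fields $V_{q_j}$ and $V_{p_j}$ are $1$-Lipschitz and differ by at most $2\tau$ at $\theta_j$. They therefore differ by at most $4\tau$ at $\bar\theta$. By (8), the mixture $q=\sum_{j\in I}\alpha_jq_j\in\mathcal P$ satisfies

$$\|V_q(\bar\theta)\|\le4\tau,\qquad\|V_q(c)\|\le\tau.$$

Assumption 3.2 for $q$ yields $\|\bar\theta-c\|\le5\kappa\tau$. For any $j\in I$, we conclude that

$$\|r_j\|\le\tau+\|V_{q_j}(\theta_j)\|\le\tau+\|V_{q_j}(c)\|+\|\theta_j-\bar\theta\|+\|\bar\theta-c\|\le3\tau+5\kappa\tau\le8\kappa\tau.$$

This contradicts the choice of $r_j$. $\blacksquare$

### B.3 Proof of Lemma 3.5

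**Convexity.** The functions $J_t^0(\cdot,y)$, $J_t^1(\cdot,y)$ and $H-\frac12\|\theta\|^2$ are maxima of affine functions of $x$. The function $\langle v,V(\theta,y)\rangle+\frac12\|\theta\|^2$ is convex, as in B.1, and the multipliers are nonnegative. So (5) is convex in $x$. It is affine in $(v,\lambda)$, and bounded and measurable in $y$.

Fix $p$. Let $b=b(p)$ and $\bar\varphi_t=\mathbb E_p[\varphi_{b_{<t}}(Y)]$, so that $b_t=1$ if and only if $\bar\varphi_t>0$. The function

$$\Phi(\theta,v)=\langle v,V_p(\theta)\rangle+\tfrac12\|\theta-z_b\|^2$$

has a saddle point $(\theta^\circ,v^\circ)$ on $\Theta\times\mathbb B$, with value $f^\circ=\min_\Theta f_{p,z_b}$. We extend it to a saddle point of $\ell_p$.

**The minimizing point.** For $t=n,\dots,1$, define recursively

$$C_t=2+2\sum_{s>t}(C_s+u_s),\qquad a_t^{b_t}=C_t,\qquad a_t^{1-b_t}=0,\qquad u_t=\begin{cases}C_t/\bar\varphi_t&\text{if }b_t=1,\\0&\text{if }b_t=0.\end{cases}$$

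Let $x^\circ=(\theta^\circ,a,u)$. If $w$ is a prefix of $b$, then $D_w(a)=0$. If $w$ differs from $b$ at position $s$, then $D_w(a)\ge C_s$.

We have $C_s\ge2(C_t+u_t)$ for $s<t$, and the tests take values in $[-1,1]$. Both maxima defining $J_t^0(x^\circ,y)$ and $J_t^1(x^\circ,y)$ are therefore attained at $w=b_{<t}$, for every $y$. Consequently,

$$\mathbb E_p[J_t^0(x^\circ,Y)]=a_t^0\bar\varphi_t\le0,\qquad\mathbb E_p[J_t^1(x^\circ,Y)]=a_t^1-u_t\bar\varphi_t=0.$$

Since $\frac12\|\theta^\circ-z_w\|^2\le2\le C_s$ for all $w$ and $s$, the maximum defining $H(x^\circ)$ is attained at $w=b$. Hence

$$\ell_p(x^\circ,v,\lambda)\le\Phi(\theta^\circ,v)\le f^\circ\qquad\text{for all }(v,\lambda). \tag{9}$$

**The multipliers.** For $t=n,\dots,1$, define recursively

$$\Omega_t=1+\sum_{s>t}\omega_s,\qquad\omega_t=\begin{cases}\Omega_t/\bar\varphi_t&\text{if }b_t=1,\\\Omega_t&\text{if }b_t=0.\end{cases}$$

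Let $\lambda^\circ$ be given by $\lambda_t^{1-b_t}=\omega_t$ and $\lambda_t^{b_t}=0$.

Now let $x=(\theta,a,u)$ be arbitrary, and put $e_t=a_t^{1-b_t}$. We bound each maximum from below by its term at the relevant prefix of $b$. This gives $H(x)\ge\frac12\|\theta-z_b\|^2-\sum_te_t$, and two cases for the other terms.

- If $b_t=1$, then $\mathbb E_p[J_t^0]\ge\bar\varphi_te_t-\sum_{s<t}e_s$.
- If $b_t=0$, then $-u_t\bar\varphi_t\ge0$, so $\mathbb E_p[J_t^1]\ge e_t-\sum_{s<t}e_s$.

In both cases, $\omega_t\,\mathbb E_p[J_t^{1-b_t}]\ge\Omega_te_t-\omega_t\sum_{s<t}e_s$. Summing over $t$, we obtain for all $x$ and $v$

$$\ell_p(x,v,\lambda^\circ)\ge\Phi(\theta,v)+\sum_{t=1}^ne_t\Big(\Omega_t-1-\sum_{s>t}\omega_s\Big)=\Phi(\theta,v). \tag{10}$$

**Conclusion.** By (10), $\ell_p(x,v^\circ,\lambda^\circ)\ge f^\circ$ for all $x$. Together with (9), this shows that $(x^\circ,(v^\circ,\lambda^\circ))$ is a saddle point with value $f^\circ$.

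If $x=(\theta,a,u)$ is the first component of any saddle point, then (10) gives

$$f^\circ=\sup_{v,\lambda}\ell_p(x,v,\lambda)\ge\max_{v\in\mathbb B}\Phi(\theta,v)=f_{p,z_b}(\theta).$$

So $\theta$ minimizes $f_{p,z_b}$. $\blacksquare$

### B.4 Proof of Theorem 3.6

**Convexity.** The loss is affine in $(v_t)$. As in B.1, the $t$-th inner product in (4) becomes convex after adding $\frac12\|\theta_t\|^2$. It is therefore enough to show that

$$\sum_{t=1}^T4^{-t}\big(2\|\delta_t-\delta_{t-1}\|^2-\tfrac12\|\delta_t\|^2\big)\ge0\qquad\text{whenever }\delta_0=0.$$

Let $\|\delta\|_*^2=\sum_{t=1}^T4^{-t}\|\delta_t\|^2$, and let $\delta'_t=\delta_{t-1}$. Then $\|\delta'\|_*\le\frac12\|\delta\|_*$. The triangle inequality gives $\|\delta-\delta'\|_*\ge\frac12\|\delta\|_*$, which is the claim.

The domains are compact and $\ell_p$ is continuous, so a saddle point exists for every distribution $p$.

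**Exactness.** Let $p\in\mathcal P$, $p_t=\frac tTp+(1-\frac tT)p_0$ and $\theta_t^*=\Gamma(p_t)$. By (7), $\|\theta_t^*-\theta_{t-1}^*\|\le2\kappa/T$. Maximizing $\ell_p$ over $(v_t)$ gives

$$\Psi(\theta_1,\dots,\theta_T)=\sum_{t=1}^T4^{-t}\big(\|V_{p_t}(\theta_t)\|+2\|\theta_t-\theta_{t-1}\|^2\big).$$

Put $\delta_t=\theta_t-\theta_t^*$, so that $\delta_0=0$. Assumption 3.2 and convexity of the square give

$$\Psi(\theta)-\Psi(\theta^*)\ge\sum_{t=1}^T4^{-t}\Big(\frac{\|\delta_t\|}\kappa-\frac{8\kappa}T\big(\|\delta_t\|+\|\delta_{t-1}\|\big)\Big)\ge\Big(\frac1\kappa-\frac{10\kappa}T\Big)\sum_{t=1}^T4^{-t}\|\delta_t\|.$$

Since $T>10\kappa^2$, the sequence $\theta^*$ is the unique minimizer of $\Psi$. Every saddle point thus has $\theta_T=\Gamma(p)$. Finally, $T\le11\kappa^2$ because $\kappa\ge1$. $\blacksquare$

### B.5 Proof of Theorem 3.7

**Depth.** By Lemma 3.4, Step 1 of Algorithm 1 is always possible. A volume comparison gives $|N|\le(3/\tau)^d=(30\kappa^3)^d$. Each round that does not return multiplies $|S|$ by at most $d/(d+1)\le e^{-1/(d+1)}$, whatever the test outcomes. The number of rounds is therefore at most $1+\lfloor d(d+1)\ln(30\kappa^3)\rfloor$.

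In Step 2, coordinate $i$ of $V_p(\theta)$ lies in $[-1,1]$. Bisection uses tests of the form $\frac12(V_i(\theta,y)-\rho)$ with $\rho\in[-1,1]$. After $\lceil\log_2(\sqrt d/\tau)\rceil$ tests, the midpoint of the remaining interval has error at most $\tau/\sqrt d$. The algorithm is thus a decision tree of depth at most $n$. We pad shorter branches with the zero test.

**Correctness.** Let $p\in\mathcal P$, and choose $c\in N$ within distance $\tau$ of $\Gamma(p)$. Then $\|V_p(c)\|\le\tau$. Taking $q=p$ shows that $c$ is compatible with every pair $(\theta,r)$ met under $p$. So $S$ never becomes empty, and the algorithm returns at Step 3. Its output $z=z_{b(p)}$ satisfies

$$\|z-\Gamma(p)\|\le\kappa(8\kappa\tau+\tau)\le9\kappa^2\tau<1/\kappa.$$

By Proposition 2.2, $\Gamma(p)$ is the unique minimizer of $f_{p,z}$. Lemma 3.5 concludes the proof. $\blacksquare$

### B.6 Proofs of Lemma 3.8 and Proposition 3.9

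**Lemma 3.8.** For $y\in\mathcal Y_0$, let $f_y$ equal $\ell(\cdot,\lambda,y)$ on $\mathcal X$ and $+\infty$ elsewhere. For proper convex functions whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials [22, Theorem 23.8]. Here all domains equal $\mathcal X$.

Since $x$ minimizes $\sum_yq(y)f_y$, there are subgradients $g'(y)\in\partial f_y(x)$ with $\mathbb E_q[g']=0$. If $\mathbb E_p[g']=0$, averaging the subgradient inequalities shows that $x$ minimizes $\ell_p(\cdot,\lambda)$. The same argument for $-\ell(x,\cdot,y)$ gives a function $g''$, and we take $g=(g',g'')$. $\blacksquare$

**Proposition 3.9.** Apply Lemma 3.8 at a saddle point of $\ell_q$. Let $E$ be the space of vectors in $\mathbb R^{\mathcal Y_0}$ with zero sum, and let $A\delta=\sum_y\delta_yV(\Gamma(q),y)$. The map $A$ is onto $\mathbb R^d$ and $Aq=0$, so its restriction to $E$ has rank $d$.

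Let $\delta\in E$ satisfy $\sum_y\delta_yg(y)=0$. For small $\varepsilon>0$, the distribution $q+\varepsilon\delta$ belongs to $\mathcal P$ and shares a saddle point with $q$. It has the same value of $\Gamma$, so $A\delta=0$. A subspace of $E$ of codimension at most $k$ is thus contained in one of codimension $d$, and $k\ge d$. $\blacksquare$

### B.7 Proof of Theorem 3.10

**Part (i).** Consider the tree that estimates $V_p(c)$ to accuracy $\tau$ at every $c\in N$, and returns the first point whose estimate has the smallest norm. Its depth is $d\,|N|\,\lceil\log_2(\sqrt d/\tau)\rceil=(2\kappa)^{O(d)}$.

For $p\in\mathcal P$, some estimate has norm at most $2\tau$. The output $z$ therefore has $\|V_p(z)\|\le3\tau$, and $\|z-\Gamma(p)\|\le3\kappa\tau<1/\kappa$. Lemma 3.5 and Proposition 2.2 apply.

**Part (ii): the equation.** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{-1,1\}^d$. Greedy selection and division by $\sqrt d$ thus give $M=\lceil e^{d/8}\rceil$ unit vectors $z_1,\dots,z_M$ at pairwise distances at least $1$.

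Fix a unit vector $\mathbf e$ and orthogonal matrices $R_j$ with $R_jz_j=\mathbf e$. Let $\chi_j(\theta)=(1-4\|\theta-z_j\|^2)_+^2$. At most one $\chi_j$ is nonzero at any point. On $\Theta=\mathbb B$ and $\mathcal Y=\{-1,1\}^M$, define

$$W(\theta,y)=\mathbf e+\frac{10}9\sum_{j=1}^My_j\,\chi_j(\theta)\big(R_j(z_j-\theta)-\mathbf e\big).$$

The function $W$, its Jacobian and the Lipschitz constant of its Jacobian are bounded by an absolute constant $C\ge1$. So $V=W/C$ satisfies Assumption 3.1.

Write $\xi=\frac{10}9\mathbb E_p[Y]$. Let $\mathcal P_i$ be the set of distributions with $\xi_i=1$ and $|\xi_j|\le\frac12$ for all $j\ne i$, and let $\mathcal P=\bigcup_i\mathcal P_i$. For $p\in\mathcal P_i$ we have $W_p(z_i)=0$, and we distinguish two cases for $\theta\in\mathbb B$.

- If $\chi_i(\theta)>0$, then $W_p(\theta)=(1-\chi_i)\mathbf e+\chi_iR_i(z_i-\theta)$. Since $\langle\mathbf e,R_i(z_i-\theta)\rangle=1-\langle z_i,\theta\rangle\ge0$ and $\|\theta-z_i\|\le1$,
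$$\|W_p(\theta)\|^2\ge(1-\chi_i)^2+\chi_i^2\|\theta-z_i\|^2\ge\tfrac12\|\theta-z_i\|^2.$$
- If $\chi_i(\theta)=0$, then
$$\langle\mathbf e,W_p(\theta)\rangle=1-\sum_{j\ne i}\xi_j\chi_j(\theta)\langle z_j,\theta\rangle\ge\tfrac12\ge\tfrac14\|\theta-z_i\|.$$

Assumption 3.2 holds with $\Gamma=z_i$ on $\mathcal P_i$ and $\kappa_0=4C$.

**At most one index is free.** Let $\ell$ elicit $\Gamma$ with $k$ variables. Let $q$ be uniform on $\mathcal Y$, and let $(x,\lambda)$ be a saddle point of $\ell_q$, which exists by Definition 2.1. Take $g$ from Lemma 3.8, and let $\mathcal G$ be the span of $1,g_1,\dots,g_k$.

Call an index $i$ *free* if there is a function $s:\mathcal Y\to[-1,1]$ that is orthogonal to $\mathcal G$ in $L^2(q)$ and satisfies $\mathbb E_q[sY_i]\ge0.9$. After scaling $s$ down, we may assume that $\mathbb E_q[sY_i]=0.9$. Bessel's inequality then gives $|\mathbb E_q[sY_j]|\le\sqrt{0.19}<0.45$ for $j\ne i$.

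The distribution $p=(1+s)q$ thus belongs to $\mathcal P_i$ and satisfies $\mathbb E_p[g]=0$. By Lemma 3.8, $\psi(x,\lambda)=z_i$. Hence at most one index is free.

**The other indices force $k$ to be large.** Let $I$ be a set of $M-1$ indices that are not free. For $i\in I$, linear programming duality gives

$$\min_{f\in\mathcal G}\mathbb E_q|Y_i-f|=\max\big\{\mathbb E_q[sY_i]:\ |s|\le1,\ s\perp\mathcal G\big\}<0.9.$$

Let $f$ attain the minimum, and let $\bar f$ be $f$ clipped to $[-1,1]$. Since $|Y_i-f|\ge|Y_i-\bar f|=1-Y_i\bar f$, we have $\mathbb E_q[Y_i\bar f]>0.1$.

Set $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise. Then $\bar f$ is the average of $\operatorname{sgn}(f-\rho)$ over $\rho$ uniform in $[-1,1]$. As $\mathcal G$ contains the constants, some $f_i\in\mathcal G$ satisfies $\mathbb E_q[Y_i\operatorname{sgn}f_i(Y)]>0.1$.

Write $f_i(y)=\langle\zeta_i,(1,g(y))\rangle$ with $\zeta_i\in\mathbb R^{k+1}$. For each $y$, the vector $(\operatorname{sgn}f_i(y))_{i\in I}$ is a labeling of the points $\zeta_i$ by a homogeneous half-space. These half-spaces have VC dimension $k+1$, so by Sauer's lemma the set $\Sigma$ of such labelings has at most $M^{k+1}$ elements. Massart's lemma bounds the expected maximum of $|\Sigma|$ sums of $M-1$ independent signs by $\sqrt{2(M-1)\ln|\Sigma|}$ (see [23] for both lemmas). Therefore

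$$\frac{M-1}{10}<\mathbb E_q\Big[\max_{\sigma\in\Sigma}\sum_{i\in I}\sigma_iY_i\Big]\le\sqrt{2(M-1)(k+1)\ln M}.$$

Squaring and rearranging gives the bound. $\blacksquare$

### B.8 Proof of Corollary 4.1

Let $L$ be a Lipschitz constant of $V(\cdot,y)$ on $\Theta$, valid for all $y$, and let $A=1+L/\mu_G$. Fix $p\in\mathcal P$ and $\theta=(\beta,\nu,\eta)\in\Theta$, and put $\varepsilon=\|V_p(\theta)\|$.

The first block of $V_p$ and strong convexity give $\|\beta-\beta_p(\eta)\|\le\varepsilon/\mu_G$. It follows that $\|V_p(\beta_p(\eta),\nu,\eta)\|\le A\varepsilon$. The second block then gives $\|\nu-\nu_p(\eta)\|\le A\varepsilon/\mu_G$. Therefore

$$\mu_h\|\eta-\eta_p\|\le\|\nabla h_p(\eta)\|=\|V_p(\beta_p(\eta),\nu_p(\eta),\eta)\|\le A^2\varepsilon.$$

Consequently, $\varepsilon':=\|V_p(\beta,\nu,\eta_p)\|\le(1+LA^2/\mu_h)\varepsilon$. Applying the first two estimates at $\eta_p$ gives $\|\beta-\beta_p(\eta_p)\|\le\varepsilon'/\mu_G$ and $\|\nu-\nu_p(\eta_p)\|\le A\varepsilon'/\mu_G$.

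The distance from $\theta$ to the root $(\beta_p(\eta_p),\nu_p(\eta_p),\eta_p)$ is thus at most $\varepsilon$ times a polynomial in $L$, $1/\mu_G$ and $1/\mu_h$. After rescaling $\theta$ and $V$, Assumptions 3.1 to 3.3 hold with the stated $\kappa$. Theorems 3.6 and 3.7 give the result. $\blacksquare$
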